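# Learning a Labeling of a Graph by Majority Vote in a Chosen Order

Claude

*Autonomous unpublished manuscript*

**Keywords:** graph labeling, prediction on graphs, self-directed learning, crawling

## Abstract

We study online prediction of the vertex labels of a connected, undirected, weighted graph when the learner chooses the order of the vertices. We show that a majority vote of the neighbors labeled so far is then optimal in terms of cut size, up to a constant factor, on every such graph. Precisely, a random crawling order can be drawn in polynomial time from the graph alone with the following property. For every $k$ and every fixed labeling of cut size at most $k$, the expected number of mistakes is within an absolute constant factor of the minimax value for cut size $k$ over all adaptive learners. The proof rests on a new ordering theorem for edge-connected graphs.

We also treat an unknown $n$-vertex graph, where the edges at a vertex are seen only after it is labeled. There the same vote, with a nearly linear time crawler, is within a factor $O(\log n)$ of the minimax value, and every learner loses a factor $\Omega(\log n)$ on some graph.

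## 1. Introduction

A crawler moves through a network. At each step it selects a vertex adjacent to those it has visited, guesses its label, and is told the truth. Linked vertices tend to agree, so the obvious guess is a vote of the visited neighbors. In what order should the crawler proceed, and how much does it lose by using so simple a rule?

Brautbar (2009) named this rule *Majority*. He proved that it is optimal on cliques among deterministic algorithms, when one label is sufficiently rare. He also observed that along any crawl it makes at most one mistake more than the cut size, the number of edges whose ends disagree. This bound can be far from the best possible when the graph is well connected. If an adversary chooses the order, *Majority* itself can be far from optimal, since it learns nothing while it is shown an independent set.

We show that a suitable order makes *Majority* optimal, up to a constant factor, on every connected weighted graph. Let $p(k)$ be the largest number of pieces into which the graph can be broken by deleting edges of total weight at most $k$.

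* Every learner, however it selects vertices and predicts, makes at least $p(k)/2$ expected mistakes on some labeling of cut size at most $k$ (Theorem 2.2).
* If the graph is known, there is a random crawl along which *Majority* makes $O(p(k))$ expected mistakes on each such labeling fixed in advance. The crawl depends on neither $k$ nor the labels (Theorem 2.3).
* If the graph is discovered during the crawl, *Majority* along a randomized version of Prim's algorithm makes $O(p(k)\log n)$ mistakes, with high probability for all labelings at once (Theorem 3.2). No learner avoids the logarithm on all graphs (Theorem 3.3).

The difficulty is that *Majority* listens to all of its labeled neighbors. A vertex reached through a single reliable edge can be outvoted by two unreliable ones, and some vertices must be reached through few edges. Theorem 2.1 shows that this risk can be spread evenly. Every $\lambda$-edge-connected graph has a random crawl in which each vertex after the first receives at most $x$ votes with probability at most $2x/\lambda$, for all $x$ simultaneously.

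Section 4 gives extensions and two limitations, and Section 5 discusses earlier work.

## 2. 'Majority' on a known graph

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ vertices and positive integer weights $w_e$. Rational weights can be scaled, and polynomial time refers to the bit length of the input. A labeling $y$ takes values in any set of at least two labels. A *cut edge* is an edge whose ends have different labels, and $\mathrm{CutSize}(y)$ is the total weight of the cut edges.

In each round a *learner* selects any unlabeled vertex, predicts its label, and sees the true label. It continues until all vertices are labeled. Let $\mathrm{OPT}(G,k)$ be the least worst-case expected number of mistakes of a randomized learner that knows $G$ and $k$. The worst case is over labelings of cut size at most $k$ that are fixed in advance.

A *crawl from* $v_0$ is an order of $V$ that starts at $v_0$ and in which every other vertex has an earlier neighbor. The *back edges* of $v$ join it to earlier vertices, and $b(v)$ is their total weight. *Majority* predicts a label of largest total weight among the earlier neighbors, breaking ties arbitrarily. We write $m_{Majority}$ for its number of mistakes.

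Call $v\ne v_0$ *outvoted* if cut edges carry at least half of $b(v)$. Then *Majority* can err only at $v_0$ and at outvoted vertices.

The *crossing weight* of a partition of $V$ is the weight of the edges between different parts. Thus $p(k)$ is the largest number of parts in a partition of crossing weight at most $k$. A graph is $\lambda$*-edge-connected* if every partition into two parts has crossing weight at least $\lambda$. Summing over the parts shows that in such a graph

$$\text{a partition into } i\ge2 \text{ parts has crossing weight at least } i\lambda/2. \tag{1}$$

**Theorem 2.1 (upper bound)** *Let $G$ be $\lambda$-edge-connected, where $\lambda$ is a positive integer, and let $v_0\in V$. There is a distribution over crawls from $v_0$ such that*

$$\Pr[\,b(v)\le x\,]\le \frac{2x}{\lambda}\qquad\text{for all } v\neq v_0 \text{ and all } x\ge0 .$$

*Along this random crawl, every fixed labeling $y$ satisfies $\mathbb E\,m_{Majority}\le 1+8\,\mathrm{CutSize}(y)/\lambda$.*

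**Proof:**

We prove a version with blocks, which will be needed for general graphs. Suppose the vertices are partitioned into *blocks*, one of which is initial. A *schedule* lists the blocks with the initial one first, and names an *entry* vertex in each later block. The *support* $a(v)$ of an entry $v$ is the weight of its edges into earlier blocks. It is required to be positive.

**Lemma 2.1.1** *For every $\lambda$-edge-connected graph, every partition into blocks and every initial block, there is a distribution over schedules with*

$$\Pr[\,v\text{ is an entry and }a(v)\le x\,]\le 2x/\lambda\qquad\text{for all }v\text{ and all }x\ge0 .$$

*A distribution satisfying this with $4x/\lambda$ on the right can be computed in polynomial time.*

**Proof:**

Fix a finite set $\Gamma$ of positive integers. For a schedule $\sigma$, let $A_\sigma(v,x)$ be the indicator of the event in the lemma. By linear programming duality, the required inequalities can be met for all $x\in\Gamma$ unless there are prices $q_{v,x}\ge0$ such that

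$$\sum_{v}\sum_{x\in\Gamma}q_{v,x}\Big(A_\sigma(v,x)-\frac{2x}{\lambda}\Big)\ge1\qquad\text{for every }\sigma. \tag{2}$$

Given any prices, we construct a schedule that violates (2). For $a>0$ put

$$c_v(a)=\sum_{x\in\Gamma,\ x\ge a}q_{v,x}.$$

This function is nonincreasing, and $\int_0^\infty c_v(a)\,da=\sum_x x\,q_{v,x}$. It therefore suffices to find a schedule with

$$\sum_{\text{entries }v}c_v(a(v))\le\frac2\lambda\sum_v\int_0^\infty c_v(a)\,da. \tag{3}$$

Build the schedule greedily. At each step consider the vertices outside the listed blocks that have positive weight $a$ into the listed blocks. Choose one that minimizes $c_v(a)$, append its block, and make it the entry. Call this minimum the cost of the step.

Fix $s\ge0$. Let $N(s)$ be the number of steps of cost greater than $s$, and let $\ell_v(s)$ be the length of the interval $\{a>0:c_v(a)>s\}$. Break the list of blocks just before each of these $N(s)$ steps. This partitions the vertices into $N(s)+1$ nonempty layers.

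Take any vertex $v$ outside the first layer, whether or not it is an entry, and let $a$ be its weight into earlier layers. If $a>0$, then $v$ was available at the step that began its layer. The cheapest choice at that step cost more than $s$. Hence $c_v(a)>s$, and so $a\le\ell_v(s)$.

It follows that the layers have crossing weight at most $\sum_v\ell_v(s)$. By (1),

$$N(s)\le\frac2\lambda\sum_v\ell_v(s),$$

which also holds trivially if $N(s)=0$. Now integrate over $s\ge 0$. The left side gives the total cost, and $\int\ell_v=\int c_v$. This proves (3).

Supports are positive integers, so $\Gamma=\{1,\dots,\lambda\}$ gives the first statement. For the second, let $\Gamma$ consist of the powers of two up to $\lambda$. Rounding $x$ up to a power of two loses a factor of at most two, and the claim is trivial for $x<1$ and for $x\ge\lambda/4$.

With this choice of $\Gamma$, system (2) has polynomially many variables, and the greedy procedure is a separation oracle for it. The ellipsoid method (Grötschel et al., 1988) therefore finds polynomially many schedules whose inequalities already have no nonnegative solution. By duality the desired distribution exists on these schedules, and a linear program of polynomial size finds it. ∎

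To finish the theorem, take the blocks to be single vertices. Schedules are then crawls, and $a(v)=b(v)$. Let $d(v)$ be the weight of all cut edges at $v$. If $v$ is outvoted then $b(v)\le2d(v)$, which has probability at most $4d(v)/\lambda$. Finally, $\sum_v d(v)=2\,\mathrm{CutSize}(y)$. ∎

The constant $2$ in the ordering statement cannot be lowered. An unweighted cycle has $\lambda=2$, and in each of its crawls all but two vertices have $b(v)=1$.

**Theorem 2.2 (lower bound)** *For every $G$ and every $k\ge0$, $\ \mathrm{OPT}(G,k)\ge p(k)/2$.*

**Proof:**

Take a partition into $p(k)$ parts with crossing weight at most $k$. Give each part one of two labels, independently and uniformly. Every outcome has cut size at most $k$. When the learner first selects a vertex of a part, the label of that vertex is independent of everything seen so far. So the learner errs on it with probability at least $1/2$. ∎

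In a general graph the connectivity varies from place to place. We measure it as Benczúr and Karger (2015) do. A $\tau$*-strong component* is a maximal vertex set that induces a $\tau$-edge-connected graph, where a single vertex counts as $\tau$-edge-connected. Two intersecting $\tau$-edge-connected sets have a $\tau$-edge-connected union. So the $\tau$-strong components partition $V$, and the partition is refined as $\tau$ grows. It can be computed by repeated minimum cuts.

The *strength* $\kappa_e$ of an edge is the largest $\tau$ for which $e$ lies inside a $\tau$-strong component. Define

$$Z(y)=\sum_{\text{cut edges }e}\frac{w_e}{\kappa_e},\qquad z(v)=\sum_{\text{cut edges }e\text{ at }v}\frac{w_e}{\kappa_e},$$

so that $\sum_v z(v)=2Z(y)$.

**Algorithm 1** $\mathrm{Order}(X,j,u)$

**Input:** a $2^j$-strong component $X$ and a vertex $u\in X$

1. If $X=\{u\}$, output $u$ and return.
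2. Take as blocks the $2^{j+1}$-strong components inside $X$. The block containing $u$ is initial.
3. Draw a schedule for $G[X]$ from the polynomial time distribution of Lemma 2.1.1, with $\lambda=2^j$.
4. For each block $Y$ in turn, call $\mathrm{Order}(Y,j+1,v)$. Here $v$ is the entry of $Y$, or $v=u$ for the initial block.

**Theorem 2.3** *For every $G$ and $v_0$, the call $\mathrm{Order}(V,0,v_0)$ produces a crawl from $v_0$ in randomized polynomial time. Along it, every fixed labeling $y$ with $\mathrm{CutSize}(y)\le k$ satisfies*

$$\mathbb E\,m_{Majority}\ \le\ 1+64\,Z(y)\ \le\ 128\,p(k)\ \le\ 256\,\mathrm{OPT}(G,k).$$

**Proof:**

The graph is connected and its weights are integers, so $V$ is a $1$-strong component. The recursion ends once $2^j$ exceeds the total weight, and it makes at most $n$ calls at each level $j$. Every $v\ne v_0$ is an entry at exactly one level, and there it has positive support. So the output is a crawl and the time is polynomial. The mistake bound follows from two lemmas.

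**Lemma 2.3.1** *Each $v\ne v_0$ is outvoted with probability at most $32\,z(v)$.*

**Proof:**

Let $d_j(v)$ be the weight of the cut edges at $v$ that have strength less than $2^{j+1}$. This quantity is not random.

If $v$ is an entry at level $j$, it is the first vertex output from its $2^{j+1}$-strong component. So all its back edges have strength less than $2^{j+1}$. If $v$ is also outvoted, then $a(v)\le b(v)\le2d_j(v)$.

Lemma 2.1.1 applies whichever block is initial. Hence $v$ is an outvoted entry at level $j$ with probability at most $8d_j(v)/2^j$. Summing over the levels gives at most

$$\sum_{\text{cut edges }e\text{ at }v}8w_e\sum_{j:\ 2^{j+1}>\kappa_e}2^{-j}\ \le\sum_{\text{cut edges }e\text{ at }v}8w_e\cdot\frac4{\kappa_e}=32\,z(v).\qquad∎$$

**Lemma 2.3.2** *If $\mathrm{CutSize}(y)\le k$, then $Z(y)\le2p(k)-1$.*

**Proof:**

We may assume $k>0$. Put $p=p(k)$ and $\tau=k/p$. Start from the partition $\{V\}$. While some part induces a graph with a cut of weight less than $\tau$, split that part along a minimum cut.

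There are at most $p-1$ splits, because $p$ splits would give $p+1$ parts with crossing weight less than $k$. If a split has weight $c$, each of its edges has strength at least $c$. So each split contributes at most $1$ to $Z(y)$. All other edges have strength at least $\tau$, and they contribute at most $k/\tau=p$. ∎

Summing Lemma 2.3.1 over $v$ gives the first inequality of the theorem. Lemma 2.3.2 gives the second, and Theorem 2.2 gives the third. ∎

Once the order has been drawn, all the predictions together take linear time.

**Example 2.4** *Take two paths, each with $\lambda(\lambda-1)$ edges of weight $\lambda$. Join them by $\lambda$ rungs of weight one, at positions $0,\lambda,2\lambda,\dots$. Label one path '+' and the other '−'. The cut size is $\lambda=\Theta(\sqrt n)$, and $2\lambda$ vertices meet a cut edge. The graph is $\lambda$-edge-connected, so Theorem 2.1 gives at most nine expected mistakes.*

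## 3. Crawling an Unknown Graph

Algorithm 1 needs the whole graph in advance. We now determine what that knowledge is worth.

**Definition 3.1** An *exploring learner* initially knows only $V$. In each round it selects any unlabeled vertex and predicts its label. It then sees the label, together with all edges at that vertex, including their weights and other ends.

The following exploring learner always produces a crawl. It is Prim's algorithm with random edge lengths. It uses $O(|E|+n\log n)$ operations, counting a random draw as one operation.

**Algorithm 2** Exploring Majority

**Input:** a starting vertex $v_0$

1. Set $v=v_0$.
2. Predict the label of $v$ by *Majority*. Observe its label and its edges.
3. Give each edge $f$ from $v$ to an unlabeled vertex an independent exponential *clock* $T_f$ of rate $w_f$.
4. Stop if all vertices are labeled. Otherwise take the edge of smallest clock between a labeled and an unlabeled vertex, let $v$ be its unlabeled end, and go to step 2.

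**Theorem 3.2 (upper bound)** *With probability at least $1-2/n$, the crawl of Algorithm 2 satisfies*

$$m_{Majority}\ \le\ 1+144\,Z(y)\ln n$$

*for all labelings $y$ simultaneously.*

**Proof:**

Put $L=6\ln n$. Each edge receives exactly one clock, so we may also regard all clocks as drawn in advance. Let $\mathcal E$ be the event that the ends of every edge $e$ are joined by a path whose clocks are all at most $L/\kappa_e$.

**Lemma 3.2.1** $\Pr[\mathcal E]\ge1-1/n$.

**Proof:**

The $\kappa_e$-strong component containing $e$ has edge connectivity exactly $\kappa_e$. These components have at least two vertices each, and any two are nested or disjoint. So there are fewer than $n$ distinct ones.

Fix one of them, with connectivity $\kappa$. Let $C_t$ be the number of connected pieces formed by its edges of clock at most $t$. By (1) and memorylessness, $C_t$ drops by one at rate at least $\kappa C_t/2$ while $C_t\ge2$. Hence $\mathbb E[C_t-1]\le n\,e^{-\kappa t/2}$, which equals $n^{-2}$ at $t=L/\kappa$. A union bound over the components completes the proof. ∎

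**Lemma 3.2.2** *Fix a nonconstant binary labeling $y$. The probability that $\mathcal E$ holds and more than $12LZ(y)$ vertices are outvoted is at most $n^{-24Z(y)}$.*

**Proof:**

For a vertex $v$, list its cut edges $e_1,e_2,\dots$ in order of nondecreasing strength. Put $W_i=w_{e_1}+\dots+w_{e_i}$ and $W_0=0$. Define

$$g_v(x)=L/\kappa_{e_i}\quad\text{for }2W_{i-1}<x\le2W_i,$$

and set $g_v(x)=0$ beyond the last interval. Then $g_v$ is nonincreasing and $\int_0^\infty g_v=2Lz(v)$.

Consider an edge $f$ at the moment its clock is drawn. Let $v$ be its unlabeled end. Let $B_f$ be the current weight from $v$ to labeled vertices, including $f$. Call $f$ *early* if $T_f\le g_v(B_f)$.

We claim that on $\mathcal E$, the edge $f$ through which an outvoted vertex $v$ is selected is early. Let $e_i$ be the last edge in the list for $v$ that is a back edge. Then $B_f\le b(v)\le2W_i$. Just before $v$ is selected, exactly one end of $e_i$ is labeled. So the path supplied by $\mathcal E$ contains an available edge of clock at most $L/\kappa_{e_i}$. Therefore $T_f\le L/\kappa_{e_i}\le g_v(B_f)$, as claimed.

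It remains to count early edges. Draw the clocks one at a time as the algorithm runs. Given the past, $f$ is early with probability at most $q_f=w_f\,g_v(B_f)$. For a fixed $v$ the intervals $(B_f-w_f,B_f]$ are disjoint. So in every run

$$\sum_f q_f\le\sum_v\int_0^\infty g_v=4LZ(y)=:\mu .$$

Let $I_f$ indicate that $f$ is early. The process $\exp\big(\sum I_f-(e-1)\sum q_f\big)$, with both sums over the clocks drawn so far, is a supermartingale. By Markov's inequality,

$$\Pr\Big[\sum_f I_f\ge3\mu\Big]\le e^{(e-4)\mu}\le e^{-\mu}=n^{-24Z(y)}.\qquad∎$$

We now pass to all labelings. An edge in a cut of weight $c$ has strength at most $c$. So under the weights $w_e/\kappa_e$, every cut has weight at least $1$.

The cut counting theorem (Karger & Stein, 1996) says that, for each integer $j\ge1$, at most $n^{2j}$ cuts have weight within a factor $j$ of the minimum. Hence at most $n^{2j+2}$ cuts have $j\le Z<j+1$. The failure probabilities in Lemma 3.2.2 therefore sum to at most

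$$\sum_{j\ge1}n^{2j+2-24j}\le1/n .$$

So with probability at least $1-2/n$, every binary labeling has at most $72\,Z(y)\ln n$ outvoted vertices.

For a general labeling $y$, let $y_c$ be the indicator of the label $c$. An outvoted vertex with label $c$ is also outvoted under $y_c$. Since $\sum_cZ(y_c)=2Z(y)$, the theorem follows. ∎

The logarithm is necessary even for learners that use other prediction rules, adapt to the labels, and jump to unseen vertices.

**Theorem 3.3 (lower bound)** *Let $t\ge1$ be an integer and let $M$ be an even integer larger than an absolute constant. For every randomized exploring learner there are an unweighted graph with at most $3tM^4$ vertices and a binary labeling of cut size $k=tM$ such that $p(k)\le2t$, while the expected number of mistakes is at least*

$$t\Big(\frac{\ln M}{16}-4\Big).$$

**Proof:**

A *link* with ends $c,c'$ consists of the edge $cc'$ and $2M$ disjoint cliques, each on $M$ new vertices. Half of the cliques are fully joined to $c$, and the other half are fully joined to $c'$. A *thin* link has no further edges. In a *thick* link, one clique at $c$ and one clique at $c'$ are called *special* and are joined by a perfect matching.

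A *chain* consists of $M$ links in series. Take two poles $s_+,s_-$ and connect them by $tM$ chains that are otherwise disjoint. In each chain, independently, make one uniformly random link thin and the others thick. Give each chain its own fixed set of vertex names, and assign these uniformly at random to its vertices other than the poles.

Deleting the edge $cc'$ of every thin link leaves two components. Label the component of $s_+$ by '+' and the other by '−'. The cut size is $tM$, and the number of vertices is $2+tM(2M^3+M-1)\le3tM^4$.

A clique together with its end forms a copy of $K_{M+1}$, which is $M$-edge-connected. Two $M$-edge-connected sets that intersect, or are joined by $M$ edges, have an $M$-edge-connected union. So the whole graph is $M$-edge-connected, and (1) gives $p(tM)\le2t$.

Write $H_M=\sum_{r=1}^M1/r$. It suffices to show that the expected number of mistakes on each chain, excluding the poles, is at least

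$$\frac{H_M/16-4}{M}. \tag{4}$$

Summing over the chains and fixing a worst outcome of the construction then gives the theorem.

Fix a chain. Condition on the other chains and on the learner's coins, so that the learner is deterministic. We give it extra information. Say that a vertex is *exposed* when its label and edges have been shown. Initially the poles are exposed.

A link is *open* if all its vertices are exposed. The open links will form a prefix and a suffix of the chain. The first link from either side that is not open is *active*, and the remaining links are *idle*.

The *candidates* of an active link are the unexposed neighbors of its exposed end within the chain. If $r$ cliques at that end are unexposed, there are $rM+1$ candidates: the vertices of these cliques and the far end. We call $r$ the *state* of the link. It starts at $M$.

Selecting an exposed vertex, or a vertex of another chain, reveals nothing new. There are two other kinds of move.

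* A *probe* selects a candidate. If the candidate lies in a clique that is not special, we expose that clique, and $r$ drops by one. Otherwise we expose the whole link.
* A *jump* selects a vertex of the chain that is neither exposed nor a candidate.

We stop after the first jump, or when $M/2$ links are open. Until then the two active links have disjoint sets of candidates.

Let $P_j$ be the law of the history when link $j$ is thin. We compare it with the law $P_0$ of a reference experiment. In that experiment all links of the chain are thick, and each exposed vertex is reported with the label of the pole from whose side it was reached. Below, $h$ denotes a history with $P_0(h)>0$ that has not stopped and whose next move is a probe or a jump. In such a history both active links have state at least $1$.

**Lemma 3.3.1** *If link $j$ is idle in $h$, then $P_j(h)=P_0(h)$. If it is active in state $r$, then $P_j(h)=(M/r)\,P_0(h)$.*

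**Proof:**

In both cases the labels reported in $h$ are the true labels when $j$ is thin. By the symmetry of the names, a probed vertex is equally likely to occupy each candidate position.

So in state $i$, a probe meets a clique that is not special with probability $(i-1)M/(iM+1)$ on a thick link, and with probability $iM/(iM+1)$ on a thin link. Given the type of outcome, the names shown have the same law in both experiments.

Probes of links other than $j$ thus contribute equal factors to $P_j(h)$ and $P_0(h)$. Probes of $j$ contribute the ratio $\prod_{i=r+1}^M\frac{i}{i-1}=M/r$. ∎

**Lemma 3.3.2** *In the true experiment, the probability that $h$ occurs and the next move is a mistake is at least*

* *$P_0(h)\big/\big(r(rM+1)\big)$, if the move probes a link in state $r$;*
* *$P_0(h)/32$, if the move is a jump.*

**Proof:**

Consider a probe. By Lemma 3.3.1, the probability that $h$ occurs and the probed link is thin equals $P_0(h)/r$. In that case the far end has one label and the other $rM$ candidates have the other. So either prediction fails with conditional probability at least $1/(rM+1)$.

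Consider a jump. There are $i\ge M/2-1$ idle links. Let $Q_+$ be the $\lfloor i/3\rfloor$ idle links nearest $s_+$, and let $Q_-$ be the $\lfloor i/3\rfloor$ idle links nearest $s_-$. For large $M$, each set has at least $M/8$ links.

The selected vertex is uniform among the positions that are neither exposed nor candidates. There are at most $(i+2)(2M^2+1)$ of these. So for large $M$ it lies in a clique of $Q_-$ with probability at least $1/4$, and likewise for $Q_+$.

If the thin link is in $Q_+$, all cliques of $Q_-$ are labeled '−'. By Lemma 3.3.1, the probability that $h$ occurs and the thin link is in $Q_+$ is at least $P_0(h)/8$. This gives the claimed bound when the prediction is '+'. The prediction '−' is symmetric. ∎

We can now prove (4). Charge $1/(r(rM+1))$ for each probe in state $r$, and $1/32$ for a jump. Summing Lemma 3.3.2 over $h$ shows that the expected number of mistakes is at least the expected total charge under $P_0$.

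If a jump occurs with $P_0$-probability at least $1/2$, the expected charge is at least $1/64$. This exceeds (4) for large $M$. Otherwise, the number $N$ of links that are probed at least once satisfies $\mathbb E_0N\ge M/4$.

Call the probes of one link, continued until that link opens, a *run*. When a run starts, its law does not depend on the past. It includes a probe in state $r$ with probability

$$\prod_{i=r+1}^M\frac{(i-1)M}{iM+1}\ \ge\ \frac rM\Big(1-\frac{H_M}M\Big)\ \ge\ \frac r{2M}.$$

Its expected charge is therefore at least

$$\sum_{r=1}^M\frac1{2M(rM+1)}\ \ge\ \frac{H_M}{4M^2}.$$

If all started runs were completed, their expected total charge would be at least $\mathbb E_0N\cdot H_M/(4M^2)\ge H_M/(16M)$. At most two runs are unfinished when we stop. The whole charge of any run is at most $\sum_r1/(r^2M)\le2/M$. Subtracting $4/M$ gives (4). ∎

**Corollary 3.4** *Over connected graphs with at most $n$ vertices and all $k$, the best worst-case ratio that an exploring learner can achieve between its expected mistakes and $\mathrm{OPT}(G,k)$ is $\Theta(\log n)$. Algorithm 2 attains this order.*

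**Proof:**

By Theorem 3.2, Algorithm 2 makes at most $3+144\,Z(y)\ln n$ expected mistakes. Lemma 2.3.2 and Theorem 2.2 turn this into the upper bound. For the lower bound take $t=1$ in Theorem 3.3. On those graphs $\mathrm{OPT}(G,k)\le256$ by Theorem 2.3. ∎

## 4. Extensions and limitations

### 4.1. Random spanning trees

A simpler order, which needs no linear programming, gives a bound in terms of effective resistance. Let $R_e$ be the effective resistance between the ends of $e$ when the weights are conductances.

**Theorem 4.1** *Draw a spanning tree with probability proportional to the product of its weights, and root it at $v_0$. List its vertices in depth-first preorder, visiting children according to a fixed order of $V$. Along this crawl, every fixed labeling satisfies*

$$\mathbb E\,m_{Majority}\le1+2\sum_{\text{cut edges }e}w_eR_e .$$

**Proof:**

Fix $v\ne v_0$ and condition on the parents of all other vertices. This determines the descendants of $v$. It also determines the relative order of the vertices outside the subtree of $v$.

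Let $u_1,u_2,\dots$ be the neighbors of $v$ outside its subtree, in that order. Let $W$ be the total weight of their edges to $v$, and let $D$ be the weight of the cut edges among these. The parent of $v$ is $u_i$ with probability $w_{u_iv}/W$.

If the parent is $u_i$, then $u_1,\dots,u_i$ precede $v$, while all descendants follow it. So $v$ can be outvoted only if

$$w_{u_1v}+\dots+w_{u_iv}\le b(v)\le2D .$$

The indices $i$ for which the left side is at most $2D$ have total probability at most $2D/W$. This is twice the conditional probability that the parent edge of $v$ is a cut edge. Sum over $v$, and use Kirchhoff's theorem that $e$ belongs to the tree with probability $w_eR_e$. ∎

This bound does not replace Theorem 2.3. In Example 2.4 every rung has $R_e\ge1/2$, as one sees by shorting together the ends of all the other rungs. There the bound is $\Omega(\sqrt n)$, while the optimum is constant.

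### 4.2. Noisy labels

Voting also averages out noise. Let $G$ be unweighted and $\lambda$-edge-connected, and let $y$ be a binary labeling of cut size $k$. Suppose each observed label is flipped independently with probability $\eta<1/2$, and put $\gamma=1-2\eta$. Along the crawl of Theorem 2.1, the expected number of predictions that differ from $y$ is at most

$$1+\frac{16}{\lambda}\Big(k+\frac n{\gamma^2}\Big).$$

To see this, let $d(v)$ be the number of cut edges at $v$. The events $b(v)\le4d(v)$, for $v\ne v_0$, have total probability at most $16k/\lambda$. When $b(v)>4d(v)$, the expected margin of the vote in favor of $y(v)$ is at least $\gamma b(v)/2$. By Hoeffding's inequality the vote then fails with probability at most $e^{-cb(v)}$, where $c=\gamma^2/8$. Finally,

$$\mathbb E\,e^{-cb(v)}=\int_0^\infty ce^{-cx}\Pr[b(v)\le x]\,dx\le\frac2{c\lambda}.$$

In contrast, copying the observed label of the parent in a spanning tree chosen in advance gives at least $\eta(n-1)$ expected disagreements with $y$, however large $\lambda$ is.

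### 4.3. Deterministic orders

By Theorem 3.2 and Lemma 2.3.2, every graph has a single crawl with $O(p(k)\log n)$ mistakes on every labeling of cut size $k$. We do not prove that a single crawl can achieve $O(p(k))$. That statement would contain the strong form of the thin tree problem (see Anari & Oveis Gharan, 2015).

Indeed, let $H$ be a $\lambda$-edge-connected multigraph. Replace each vertex $u$ by a clique on $\deg(u)+1$ vertices, and attach the edges of $H$ at distinct vertices. The resulting graph is $\lambda$-edge-connected. In any crawl, the first vertex of each clique after the initial one has exactly one back edge. These edges form a spanning tree of $H$.

If the labels are constant on cliques, each cut edge of this tree causes a mistake. So a bound of $Cp(k)$ would, by (1), give a spanning tree that contains at most a $2C/\lambda$ fraction of every cut of $H$.

### 4.4. The frontier

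Brautbar (2009) also measures a labeling by its *frontier*, the set of vertices that meet a cut edge. The analogue of Theorem 2.3 fails for this measure, by a factor $\Omega(\sqrt n)$.

Let $t\ge3$. Take two cliques $A,B$ of size $3t^2$, and a complete bipartite graph with sides $A',B'$ of size $3t$. Give each vertex of $A'$ its own $t$ neighbors in $A$, and each vertex of $B'$ its own $t$ neighbors in $B$. Label $A\cup A'$ by '+' and the rest by '−'. The frontier has size $6t$.

In any order, each of the last $t$ vertices of $A'\cup B'$ has more than $2t$ earlier neighbors of the opposite label and at most $t$ of its own. So *Majority* makes at least $t=\Omega(\sqrt n)$ mistakes.

On the other hand, every labeling with frontier size at most $6t$ is constant on $A$ and on $B$. Moreover, at most six vertices of $A'\cup B'$ can disagree with their clique. A learner that first labels one vertex of each clique, and then follows these two labels, makes at most eight mistakes.

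## 5. Comparison to previous results

1. Brautbar (2009) proves that *Majority* makes at most $1+\min\{\mathrm{CutSize},\mathrm{FrontierSize}\}$ mistakes along every crawl of an unweighted graph. Our model, in which the learner selects the vertices, is the self-directed model of Goldman and Sloan (1994). Sokolov et al. (2025) study it on graphs, mainly for convex labelings, and they also give a traversal bound in terms of the boundary of the labeling. Bounds of this kind do not improve as the graph becomes better connected. On the graphs of Theorem 3.3 with $t=1$, they are $\Omega(n^{1/4})$, while Theorem 2.3 gives a constant.

2. Bounds for adversarial orders also apply in our model. These include bounds of the form cut size times a logarithm (Herbster et al., 2008; Fakcharoenphol & Kijsirikul, 2008), an algorithm that is optimal on trees (Cesa-Bianchi et al., 2009), and bounds that exploit connectivity (Herbster & Lever, 2009; Herbster et al., 2015). Cesa-Bianchi et al. (2013) obtain the resistance-weighted cut size up to logarithmic factors, using a depth-first linearization of a random spanning tree. Theorem 4.1 uses their linearization as the order of a crawl. A bound that holds for adversarial orders must exceed $p(k)$ by a logarithmic factor on a path with $k=1$, so none of these results yields Theorem 2.3.

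3. If the prediction rule may be changed, the value $\Theta(p(k))$ can be reached by classical tree packing. The weights $w_e/\kappa_e$ make the graph $1$-edge-connected. So the theorem of Nash-Williams (1961) and Tutte (1961) gives a random spanning tree that contains each $e$ with probability at most $2w_e/\kappa_e$. Copying the parent's label then makes at most $1+2Z(y)$ expected mistakes. That argument controls one edge at each vertex and says nothing about the other votes. To our knowledge, the ordering theorem, the resulting optimality of *Majority*, and the tight price of exploration are new.

4. Several of our tools have earlier sources. The layer count in Lemma 2.1.1 follows the usual analysis of minimum spanning trees by length thresholds. When all vertices share one cost function, the maximum adjacency order of Nagamochi and Ibaraki (1992) is an instance of our greedy order. Lemmas 2.3.2 and 3.2.1, and the union bound over cuts, adapt standard arguments about strengths and sampling (Benczúr & Karger, 2015). The conditioning in Theorem 4.1 is the one Priezzhev (1994) used for sandpile heights. Finally, in a uniformly random order of an unweighted graph, $b(v)$ is uniform on $\{0,\dots,\deg v\}$, a fact Ackerman et al. (2010) used for target set selection. Such an order leaves $\sum_v1/(\deg v+1)$ vertices without any vote in expectation. Theorem 2.1 gives a comparable lower tail, with connectivity in place of degree, while leaving only the starting vertex without a vote.
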